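# AN ACCELERATED METHOD WITH ASYMPTOTICALLY SPARSEST ITERATES FOR LINEARLY CONSTRAINED, UNIFORMLY CONVEX MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smooth, uniformly convex function of $n$ variables, with known curvature bounds and condition number $\kappa$, is to be minimized subject to sign constraints and linear constraints of rank at most $k$. Suppose the solution has at most $k$ nonzero components. For $0<\varepsilon<1$ and $\kappa\ge C\varepsilon^{-3}$ we give a randomized method that evaluates the function and its gradient only at feasible points with at most $(1+\varepsilon)\kappa k/4$ nonzero components. Its bound on the expected error is halved every $O(\varepsilon^{-5/2}\sqrt\kappa\,\log n)$ evaluations. With $(1+\varepsilon)\kappa k$ components, and no sparsity assumption on the solution, it competes at the same rate with the best feasible point that has at most $k$ nonzero components. The constants $1/4$ and $1$ are best possible: below them, every method restricted to sparse feasible points needs a number of evaluations that grows like a power of $n$. A deterministic variant uses $O(\kappa k)$ components and $O(\sqrt\kappa)$ evaluations per halving, and needs the curvature bounds only at sparse points.

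AMS Subject Classification: 90C25, 90C30, 90C60

Key Words: linearly constrained minimization, active constraints, sparse iterates, accelerated gradient method

## SIGNIFICANCE AND EXPLANATION

In many problems of the form

$$\text{minimize } F(x)\quad\text{subject to}\quad Ax\le b,\ x\ge0,$$

most variables vanish at the solution. Active set methods exploit this by working with a small number of nonzero variables. The fastest gradient methods offer no such economy, since their intermediate points may have all variables nonzero.

One might expect that keeping the number of nonzero variables small must slow a method down. This paper shows that, for uniformly convex problems with a large condition number and few general constraints, it need not. Once slightly more nonzero variables are allowed than any efficient method requires in the worst case, the fastest rate is available up to a logarithmic factor.

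## 1. Introduction

The variable metric method of Ritter [19] approximates the Hessian matrix only on the subspace defined by the active constraints. If the solution lies in a face of small dimension, this subspace is eventually small. The convergence theorem in [19] does not say how large the faces are that must be crossed first, or what it costs to keep them small. Here we determine, asymptotically, how few nonzero variables are compatible with the best global rate of gradient methods.

Let $\kappa$ be the condition number, and call a point $k$-sparse if it has at most $k$ nonzero components. Without restrictions on the iterates, $O(\sqrt\kappa)$ gradients suffice to halve the error, and in high dimension this order is optimal [15], [16]. For unconstrained problems, Jain, Tewari and Kar [9] showed that hard thresholding with $O(\kappa^2k)$ nonzero components competes with every $k$-sparse point. Liu and Barber [13] lowered this to any number above $(2\kappa-1)k$, and Axiotis and Sviridenko [2] obtained $O(\kappa k)$ by adaptive regularization. These results use of the order of $\kappa$ gradients per halving. Momentum steps were studied in [10] and sparse updates in [8]. The sliding method of Lan and Zhou [11] uses the optimal number of gradients, but its sparsity bound grows with the accuracy. Recently Lin, Mirrokni and Woodruff [12] proved, under a complexity hypothesis, that the factor $\kappa$ in the sparsity cannot be replaced by a smaller power of $\kappa$.

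We know of no earlier method that combines $O(\kappa k)$ nonzero components with the accelerated rate. Theorem 1 gives one, with feasible iterates, for sign constraints and linear constraints of rank at most $k$. The main result is Theorem 2. Under global curvature bounds and for large $\kappa$, it keeps the accelerated rate, up to a factor $O(\varepsilon^{-5/2}\log n)$, with only $(1+\varepsilon)\kappa k$ components. If the optimal solution is itself $k$-sparse, $(1+\varepsilon)\kappa k/4$ components suffice. Theorem 3, a hiding argument of the usual kind, shows that these constants cannot be lowered.

Several tools are borrowed. The inner iteration is Nesterov's scheme with sparse approximations of its auxiliary points, as in [11]. Lemma 1 adapts the polytope argument of Cai and Zhang [4]. The function $W$ and the associated sampling come from [1] and [18]. The outer iteration is dual averaging [17], with a relative error criterion in the spirit of [20], and it resembles Clarkson's reweighted sampling [5]. The estimates that reconcile acceleration with the exact constants are Lemmas 4 and 5.

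## 2. General description of the algorithms

Let $n\ge3$, $I\subset\{1,\dots,n\}$, and

$$X=\{x\in E^n\mid (x)_i\ge0,\ i\in I\},\qquad R=\{x\in X\mid Ax\le b\}.$$

The problem is to minimize a differentiable function $F$ over $R$. Equations are written as pairs of inequalities, and $R=E^n$ is allowed. A prime denotes transposition, $\|\cdot\|$ the Euclidean norm and $\mathbb E$ expectation.

Throughout, $k$ is a given integer with $1\le k\le n$ and $\operatorname{rank}A\le k$, and $z$ is a $k$-sparse point of $R$. We distinguish two cases.

*Case 1:* $z$ is the optimal solution.

*Case 2:* $z$ is an arbitrary $k$-sparse point of $R$.

For a nondegenerate system $Ax=b$, $x\ge0$ with $m$ equations, every feasible point has at least $m$ nonzero components, so the rank condition is automatic. A point with $s$ nonzero components then lies in a face of dimension $s-m$.

**Assumption 1:** Numbers $0<\mu\le\eta$ are known such that

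$$\frac\mu2\|y-x\|^2\le F(y)-F(x)-\nabla F(x)'(y-x)\le\frac\eta2\|y-x\|^2\tag{2.1}$$

for all $x,y\in E^n$.

We set $\kappa=\eta/\mu$. An *evaluation* returns $F$ and $\nabla F$ at one point, and only evaluations are counted. The auxiliary problems below are explicit linear or convex programs. They need no further evaluations and are assumed to be solved exactly.

Let $H(x)$ be obtained from $x$ by keeping $k$ components of largest modulus and setting the others to zero. Put

$$\omega(d)=\|d\|^2+\|d\|_1^2/k .$$

Since $H(x)$ is a nearest $k$-sparse point to $x$, and by the Cauchy–Schwarz inequality,

$$\|H(x)-z\|\le2\|x-z\|\ \text{ for all }x,\qquad \omega(x-z)\le3\|x-z\|^2\ \text{ for $k$-sparse }x.\tag{2.2}$$

The first tool replaces a feasible point by a sparser one.

**Lemma 1:** Let $v\in R$, $T\subset\{1,\dots,n\}$ and $M=\sum_{i\notin T}|(v)_i|$. Let $t$ be a positive integer and $Q(y)=\lambda\|y\|^2+a'y+a_0$ with $\lambda\ge0$. One linear program yields $\tilde v\in R$ such that

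i) $\tilde v$ agrees with $v$ on $T$, and $\sum_{i\notin T}|(\tilde v)_i|=M$;

ii) $\tilde v$ has at most $t+k$ nonzero components outside $T$;

iii) $Q(\tilde v)\le Q(v)+\lambda M^2/t$.

**Proof:** If $M=0$, take $\tilde v=v$. Otherwise let $\tau=M/t$, $B=\{i\notin T\mid 0<|(v)_i|<\tau\}$, and let $\varsigma_i$ be the sign of $(v)_i$. The conditions

$$(y)_i=(v)_i\ \ (i\notin B),\qquad 0\le\varsigma_i(y)_i\le\tau\ \ (i\in B),\qquad \sum_{i\in B}\varsigma_i(y-v)_i=0,\qquad Ay=Av$$

define a polytope that contains $v$ and lies in $R$. Let $\tilde v$ be an extreme point minimizing $a'y$. Then i) holds. Moreover $a'\tilde v\le a'v$ and $\|\tilde v\|^2\le\|v\|^2+\tau M$, which gives iii).

At an extreme point at most $k+1$ components in $B$ lie strictly between their bounds. By i), at most $t$ components outside $T$ have modulus at least $\tau$, and at most $t-1$ do if some component in $B$ lies strictly between its bounds. This proves ii). ∎

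With Lemma 1, $N$ accelerated steps can be made while introducing only $O(N^2k)$ nonzero components. Restarting after $O(\sqrt\kappa)$ steps gives Algorithm 1.

To reach the exact constants we keep a vector $c\in X$, which may be dense, and draw sparse points from it. Define

$$W(c)=\min\Big\{\sum_i\frac{(c)_i^2}{\pi_i}\ \Big|\ 0\le\pi_i\le1,\ \sum_i\pi_i\le k\Big\}-\|c\|^2,$$

with $0/0=0$ and $a/0=\infty$ for $a>0$. The sum is jointly convex in $(c,\pi)$, so $W+\|\cdot\|^2$ is convex. Also $W\ge0$, and $W$ vanishes at $k$-sparse points.

For real $s\ge k$, take a minimizing $\pi$ and put $\bar\pi_i=\min\{1,s\pi_i/k\}$. An *$s$-sample* of $c$ is a random vector $x$ with independent components, where $(x)_i=(c)_i/\bar\pi_i$ with probability $\bar\pi_i$ and $(x)_i=0$ otherwise. It has mean $c$ and lies in $X$, though not necessarily in $R$.

**Lemma 2:** Let $x$ be an $s$-sample of $c$ and $\xi=x-c$. For a fixed subspace $U\subset E^n$ of dimension at most $3k$, let

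$$D=\max_{y\in U}\Big|\sum_{i:\,(y)_i>0}(\xi)_i\Big| .$$

There is an absolute constant $C_0\ge1$ such that

$$\mathbb E\|\xi\|^2\le\frac ksW(c),\qquad \mathbb ED^2\le C_0k\,\mathbb E\|\xi\|^2 .$$

For $\gamma>0$, the probability that $x$ has more than $(1+\gamma)s$ nonzero components is at most $1/(\gamma^2s)$.

**Proof:** The first inequality follows from $1/\bar\pi_i-1\le(k/s)(1/\pi_i-1)$. The number of nonzero components has mean and variance at most $s$, so the last statement is Chebyshev's inequality.

The sets $\{i\mid(y)_i>0\}$, $y\in U$, form a family $\mathcal S$ of Vapnik–Chervonenkis dimension at most $3k$ [7]. For such a family, independent random signs $\varsigma_i$ and any $a\in E^n$, the standard maximal inequality states that

$$\mathbb E\max_{S\in\mathcal S}\Big(\sum_{i\in S}\varsigma_i(a)_i\Big)^2\le C_1k\|a\|^2$$

with an absolute constant $C_1$. (It is the chaining bound [21, Corollary 2.2.5] combined with the covering bound [21, Theorem 2.6.4] for the weights $(a)_i^2/\|a\|^2$.)

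Let $\tilde\xi$ be an independent copy of $\xi$. By Jensen's inequality, replacing $\xi$ with $\xi-\tilde\xi$ does not decrease $\mathbb ED^2$. The components of $\xi-\tilde\xi$ are independent and symmetric, so multiplying them by random signs does not change their distribution. Hence $\mathbb ED^2\le C_1k\,\mathbb E\|\xi-\tilde\xi\|^2=2C_1k\,\mathbb E\|\xi\|^2$. ∎

Near the critical value of $s$, the loss caused by sampling almost equals the gain from uniform convexity. An accelerated method would accumulate such losses [6]. Algorithm 2 therefore draws one sample for a whole block of accelerated steps. These steps introduce few further components and produce a reduced gradient that can be truncated to small modulus. The vector $c$ is updated once per block with the truncated gradient, and $O(\log n)$ updates suffice for fixed $\varepsilon$.

The update uses

$$h(d)=\|d\|^2+\frac{8\ln n}{k}\|d\|_p^2,\qquad p=1+\frac1{\ln n}.$$

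For $1<p\le2$, the function $\|\cdot\|_p^2$ at $y$ exceeds its linearization at $x$ by at least $(p-1)\|y-x\|_p^2$ [3]. Since $\|d\|_p^2\le\|d\|_1^2\le8\|d\|_p^2$, we obtain

$$h(y)\ge h(x)+\nabla h(x)'(y-x)+\omega(y-x),\qquad h(d)\le17\ln n\,\|d\|^2\ \text{ for $2k$-sparse }d.\tag{2.3}$$

## 3. Detailed statement of the algorithms

Ties are broken by fixed rules.

**Procedure $P(x,N,\nu)$.** The data are a point $x\in E^n$, a positive integer $N$ and a number $0\le\nu\le\eta/N$. Let $T$ be the support of $x$, and set

$$t=2(N+1)k,\qquad \psi(v)=\frac{\eta\,\|v-x\|_1^2}{(N+1)k},\qquad \Gamma_i=\frac{i(i+1)}2,\qquad\delta=\frac{2\eta}{\Gamma_N}.$$

Let $v_0$ minimize $\phi_0(v)=2\eta\|v-x\|^2+2\psi(v)$ over $R$, and put $w_0=0$. For $i=1,\dots,N$ perform three steps.

*Step 1: Evaluation.* Apply Lemma 1 to $v_{i-1}$ with $Q(y)=\|y-v_{i-1}\|^2$, and call the result $\hat v_i$. Set

$$y_i=\frac{(i-1)w_{i-1}+2\hat v_i}{i+1},\qquad \ell_i(v)=F(y_i)+\nabla F(y_i)'(v-y_i).$$

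*Step 2: Minimization of the model.* Let $v_i$ minimize over $R$ the function

$$\phi_i(v)=\phi_{i-1}(v)+2\psi(v)+i\,[\ell_i(v)+\nu\omega(v-x)].$$

*Step 3: Computation of $w_i$.* Apply Lemma 1 to $v_i$ with

$$Q(y)=i\ell_i(y)+i\nu\|y-x\|^2+\eta\|y-\hat v_i\|^2,$$

and call the result $\tilde v_i$. Set $w_i=((i-1)w_{i-1}+2\tilde v_i)/(i+1)$.

The procedure evaluates $F(w_N)$ and returns

$$w=w_N,\qquad u=v_N,\qquad \ell=\frac1{\Gamma_N}\sum_{i=1}^N i\,\ell_i,\qquad \bar y=\frac1{\Gamma_N}\sum_{i=1}^N i\,y_i .$$

By construction,

$$\phi_N(v)=\Gamma_N\,[\ell(v)+(\nu+\delta)\,\omega(v-x)].\tag{3.1}$$

**Algorithm 1.** Let $N=\lceil14\sqrt\kappa\,\rceil$ and start with $x=0$. A cycle consists of calling $P(x,N,0)$ and replacing $x$ with $H(\bar y)$.

**Algorithm 2.** Let $0<\varepsilon<1$ and $\gamma=\varepsilon/40$, and suppose

$$\gamma^3\kappa\ge300\,C_0 .\tag{3.2}$$

Set $(\theta,\alpha,\sigma)=(\tfrac14,\mu,\gamma)$ in Case 1 and $(\theta,\alpha,\sigma)=(1,\tfrac\mu2,1)$ in Case 2. Further set

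$$s=(1+11\gamma)\theta\kappa k,\qquad N=\lceil\sqrt{\gamma\kappa}\,\rceil,\qquad J=\lceil4000\gamma^{-3}\ln n\rceil,$$

$$\nu=6\mu/\gamma^2,\qquad\bar\nu=\nu+\delta,\qquad\rho=(1-5\gamma)\alpha .$$

Then $\delta\le4\mu/\gamma$ and $\sqrt{\gamma\kappa}\ge600$. Together with (3.2) this gives

$$\frac{\delta+2\mu}\gamma\le\nu\le\bar\nu\le\frac{7\mu}{\gamma^2},\qquad N\nu\le\eta,\qquad N(2N+3)\le3\gamma\kappa,\qquad s\ge\gamma^{-3}k .\tag{3.3}$$

A cycle starts with a $k$-sparse point $c_0\in X$, which is $0$ in the first cycle. Put $\Phi_0(c)=2\bar\nu h(c-c_0)$. For $j=0,\dots,J-1$ perform four steps.

*Step 1: Sampling.* Draw $s$-samples of $c_j$ until one has at most $(1+\gamma)s$ nonzero components. Call it $x$.

*Step 2: Accelerated steps.* Call $P(x,N,\nu)$ to obtain $w,u,\ell$. Set

$$F_j=F(w),\qquad g=\nabla\ell,\qquad d=u-x,\qquad\lambda=2\bar\nu\|d\|_1/k .$$

*Step 3: Truncation of the reduced gradient.* By (3.1), $u$ minimizes $\ell(v)+\bar\nu\omega(v-x)$ over $R$. Let $a$ be $A'$ times a vector of Kuhn–Tucker multipliers of the constraints $Av\le b$ in this problem. Set

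$$\zeta_j=[g+a]_\lambda-2\bar\nu d,$$

where $[\cdot]_\lambda$ projects each component onto $[-\lambda,\lambda]$.

*Step 4: Computation of $c_{j+1}$.* Let $c_{j+1}$ minimize over $X$ the convex function

$$\Phi_{j+1}(c)=\Phi_j(c)+\zeta_j'c+\rho\,[W(c)+\|c-c_j\|^2].$$

The next cycle starts with $H\big((c_0+\dots+c_{J-1})/J\big)$.

**Remark:**

i) In both algorithms, $w^{(r)}$ denotes a point with the smallest value of $F$ among the points $w$ returned by $P$ during the first $r$ cycles.

ii) Evaluations take place only inside $P$. In particular, none is needed at $c_j$ or at the sample $x$.

iii) Condition (3.2) can always be met by increasing $\eta$. The numerical constants are large and have not been optimized.

## 4. Rate of convergence

**Lemma 3:** The points $y_1,\dots,y_N,w_1,\dots,w_N$ of $P(x,N,\nu)$ lie in $R$ and have at most $N(2N+3)k$ nonzero components outside $T$. If (2.1) holds for all pairs of these points, then

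$$F(w)+\nu\omega(w-x)\le\ell(v)+(\nu+\delta)\,\omega(v-x)\quad\text{for all }v\in R.\tag{4.1}$$

**Proof:** Each of the points is a convex combination of at most $N$ points supplied by Lemma 1, and $t+k=(2N+3)k$. This proves the first statement.

Let $G(v)=F(v)+\nu\omega(v-x)$ and $G_i(v)=\ell_i(v)+\nu\omega(v-x)$. By (2.1),

$$G(w_i)\le G_i(w_i)+\tfrac\eta2\|w_i-y_i\|^2,\qquad\text{and}\qquad G_i(w_{i-1})\le G(w_{i-1})\ \text{ for } i\ge2 .$$

We have $\Gamma_iw_i=\Gamma_{i-1}w_{i-1}+i\tilde v_i$ and $w_i-y_i=2(\tilde v_i-\hat v_i)/(i+1)$. Since $G_i$ is convex and $\Gamma_0=0$,

$$\Gamma_iG(w_i)-\Gamma_{i-1}G(w_{i-1})\le iG_i(\tilde v_i)+\eta\|\tilde v_i-\hat v_i\|^2 .\tag{4.2}$$

When Lemma 1 is applied to a point $v$, we have $M\le\|v-x\|_1$ and hence $2\eta M^2/t\le\psi(v)$. In Step 3 the leading coefficient of $Q$ is $i\nu+\eta\le2\eta$, and $\|\tilde v_i-x\|_1=\|v_i-x\|_1$. In Step 1 we get $2\eta\|\hat v_i-v_{i-1}\|^2\le\psi(v_{i-1})$. The right side of (4.2) is therefore at most

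$$iG_i(v_i)+\eta\|v_i-\hat v_i\|^2+\psi(v_i)\le iG_i(v_i)+2\eta\|v_i-v_{i-1}\|^2+\psi(v_{i-1})+\psi(v_i).$$

On the other hand, $\phi_{i-1}-2\eta\|\cdot\|^2$ is convex and $v_{i-1}$ minimizes $\phi_{i-1}$ over $R$. Thus

$$\phi_i(v_i)\ge\phi_{i-1}(v_{i-1})+2\eta\|v_i-v_{i-1}\|^2+2\psi(v_i)+iG_i(v_i).$$

It follows that $\phi_i(v_i)-\psi(v_i)-\Gamma_iG(w_i)$ is nondecreasing in $i$. It is nonnegative for $i=0$. Hence $\Gamma_NG(w)\le\min_R\phi_N$, which by (3.1) is (4.1). ∎

**Theorem 1:** Suppose (2.1) holds for all $x,y\in R$ with at most $510\kappa k$ nonzero components. Algorithm 1 makes evaluations only at such points, and it makes $\lceil14\sqrt\kappa\,\rceil+1$ of them per cycle. For every $k$-sparse $z\in R$ and $r\ge1$,

$$F(w^{(r)})-F(z)\le2^{-r}\mu\|z\|^2 .$$

**Proof:** By Lemma 3 the number of nonzero components is at most

$$k+N(2N+3)k\le2N(N+2)k\le510\kappa k .$$

Averaging the left inequality of (2.1) over the points $y_i$ gives $\ell(z)\le F(z)-\frac\mu2\|\bar y-z\|^2$. Also $3\delta\le12\mu/196\le\mu/16$. Thus (4.1) with $v=z$ and (2.2) yield

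$$F(w)-F(z)\le\frac\mu{16}\Big(\|x-z\|^2-2\|H(\bar y)-z\|^2\Big).$$

Multiply this inequality for the $i$th cycle by $2^{i-1}$ and add over $i=1,\dots,r$. The right side telescopes, so $(2^r-1)(F(w^{(r)})-F(z))\le\mu\|z\|^2/16$. ∎

**Remark:** Theorem 1 also holds for matrices, with rank in place of the number of nonzero components. Here $X$ is the whole matrix space or the positive semidefinite cone, and the linear constraints again have rank at most $k$. Use the Frobenius and nuclear norms for $\|\cdot\|$ and $\|\cdot\|_1$, and the truncated singular value decomposition for $H$. Apply Lemma 1 to the singular values of $v$, keeping the singular vectors fixed and letting $T$ index the $k$ largest values. Since $x$ has rank at most $k$, Mirsky's theorem [14] gives $M\le\|v-x\|_1$. The identity $\|\tilde v_i-x\|_1=\|v_i-x\|_1$ is not needed because $\nu=0$. Each point supplied by Lemma 1 has rank at most $(2N+4)k$, and the proofs are otherwise unchanged.

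We turn to Algorithm 2, and from now on Assumption 1 is in force. Let $g^*=\nabla F(z)$. Let $U$ be spanned by $g^*$, the vector of ones and the rows of $A$, so that $\dim U\le k+2\le3k$. The next two lemmas concern one pass through Steps 1–3. We write $c=c_j$, $\zeta=\zeta_j$, $\xi=x-c$, and define $D$ as in Lemma 2.

**Lemma 4:** For every $\tilde c\in E^n$,

$$\zeta'(\tilde c-z)+2\bar\nu\omega(\tilde c-c)\ \ge\ \Delta-2\bar\nu\Big(\|\xi\|^2+\frac{4D^2}k\Big),$$

where

$$\Delta=F(w)-\ell(z)-\|g-g^*\|\,\|\xi\|+\nu\omega(w-x).$$

**Proof:** Let $\hat g=g+a$. The Kuhn–Tucker conditions give $a'(u-z)\ge0$ and

$$\hat g+2\bar\nu d+\lambda\varsigma=y .$$

Here $\varsigma$ is a subgradient of $\|\cdot\|_1$ at $d$, $y\ge0$, and $(y)_i=0$ unless $i\in I$ and $(u)_i=0$. There are three possibilities for a component.

- If $(d)_i>0$, then $(y)_i=0$ because $x\in X$. Hence $(\hat g)_i\le-\lambda$ and $(\hat g-\zeta)_i=0$.
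- If $(d)_i<0$, then $(\hat g)_i\ge\lambda$ and $(\hat g-\zeta)_i=(y)_i$.
- If $(d)_i=0$, then $-\lambda\le(\hat g)_i\le\lambda+(y)_i$, so $0\le(\hat g-\zeta)_i\le(y)_i$.

Thus $0\le\hat g-\zeta\le y$, which implies $(\hat g-\zeta)'(u-z)\le0$. Using (4.1) with $v=u$, we get

$$\zeta'(u-z)\ge g'(u-z)=\ell(u)-\ell(z)\ge F(w)-\ell(z)+\nu\omega(w-x)-\bar\nu\omega(d).\tag{4.3}$$

The three possibilities also show that $[\hat g]_\lambda'd=-\lambda\|d\|_1$. Therefore

$$-\zeta'd=2\bar\nu\omega(d).\tag{4.4}$$

For any vector $e$,

$$|\zeta'e|\le\lambda\|e\|_1+2\bar\nu\|d\|\|e\|\le2\bar\nu\sqrt{\omega(d)\omega(e)} .$$

Hence

$$\zeta'(\tilde c-c)\ge-\tfrac12\bar\nu\omega(d)-2\bar\nu\omega(\tilde c-c).\tag{4.5}$$

It remains to bound $\zeta'\xi$. Truncation is nonexpansive, so

$$\big([g+a]_\lambda-[g^*+a]_\lambda\big)'\xi\le\|g-g^*\|\|\xi\| .$$

Moreover

$$[g^*+a]_\lambda'\,\xi=\int_0^\lambda\Big(\sum_{(g^*+a)_i>\tau}(\xi)_i-\sum_{(g^*+a)_i<-\tau}(\xi)_i\Big)\,d\tau\le2\lambda D,$$

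because both index sets occur in the definition of $D$, whatever $a$ and $\tau$ are. Inserting $\lambda=2\bar\nu\|d\|_1/k$, we obtain

$$\begin{aligned}\zeta'\xi&\le\|g-g^*\|\|\xi\|+2\lambda D+2\bar\nu\|d\|\|\xi\|\\&\le\|g-g^*\|\|\xi\|+\tfrac12\bar\nu\omega(d)+2\bar\nu\big(\|\xi\|^2+4D^2/k\big).\end{aligned}\tag{4.6}$$

Since $\tilde c-z=(u-z)-d+(\tilde c-c)-\xi$, the lemma follows from (4.3)–(4.6). The terms in $\omega(d)$ cancel. ∎

**Lemma 5:** In both cases,

$$\Delta\ \ge\ \sigma\big(F(w)-F(z)\big)+(1-4\gamma)\alpha\|c-z\|^2-\Big[(1+2\gamma)\alpha\theta\kappa+\frac\mu{\gamma^2}\Big]\|\xi\|^2 .$$

**Proof:** Choose $e$ with $\|e\|=\|\xi\|$ and $(g-g^*)'e=\|g-g^*\|\|\xi\|$. Then

$$\Delta=F(w)-\ell(z+e)+{g^*}'e+\nu\omega(w-x).$$

Put

$$q=w-z-e,\qquad y=w-\gamma q,\qquad K=\frac{F(w)-F(y)}\gamma+{g^*}'e .$$

Taking $v=w$ in (4.1) gives $\ell(w)\ge F(w)-\delta\omega(w-x)$. Since $\ell$ is an affine minorant of $F$,

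$$(1-\gamma)\ell(w)+\gamma\ell(z+e)=\ell(y)\le F(y).$$

These two inequalities imply

$$\Delta\ge K+(\nu-\delta/\gamma)\,\omega(w-x).\tag{4.7}$$

We estimate $K$ in two ways. Assumption 1 gives

$$F(y)\le(1-\gamma)F(w)+\gamma F(z+e)-\tfrac\mu2\gamma(1-\gamma)\|q\|^2$$

and $F(z+e)\le F(z)+{g^*}'e+\frac\eta2\|e\|^2$. Thus, in both cases,

$$K\ge F(w)-F(z)+(1-\gamma)\tfrac\mu2\|q\|^2-\tfrac\eta2\|\xi\|^2 .\tag{4.8}$$

In Case 1, write $\nabla F(y)=g^*+\mu(y-z)+f$. The function $F-\frac\mu2\|\cdot\|^2$ is convex and satisfies the upper bound in (2.1). Hence $f'(y-z)\ge\|f\|^2/\eta$ by [16, Theorem 2.1.5]. As $y-z=(1-\gamma)q+e$, we have

$$(1-\gamma)f'q\ge\frac{\|f\|^2}\eta-\|f\|\|e\|\ge-\frac\eta4\|\xi\|^2,\qquad (y-z)'q\ge(1-2\gamma)\|q\|^2-\frac{\|\xi\|^2}{4\gamma}.$$

Convexity gives $F(w)-F(y)\ge\gamma\nabla F(y)'q$. Optimality of $z$ gives ${g^*}'(q+e)={g^*}'(w-z)\ge0$. Therefore

$$K\ge(1-2\gamma)\mu\|q\|^2-\Big[\frac\eta{4(1-\gamma)}+\frac\mu{4\gamma}\Big]\|\xi\|^2 .\tag{4.9}$$

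In Case 1 add $\gamma$ times (4.8) to $1-\gamma$ times (4.9). In Case 2 use (4.8) alone. Since $\alpha\theta\kappa$ equals $\eta/4$ and $\eta/2$ respectively, both cases give

$$K\ge\sigma\big(F(w)-F(z)\big)+(1-3\gamma)\alpha\|q\|^2-\Big[(1+2\gamma)\alpha\theta\kappa+\frac\mu{4\gamma}\Big]\|\xi\|^2 .$$

Finally, $q-(c-z)=(w-x)+\xi-e$, so

$$\|q\|^2\ge(1-\gamma)\|c-z\|^2-\gamma^{-1}\big(2\omega(w-x)+8\|\xi\|^2\big).$$

Insert the last two inequalities into (4.7) and use $\alpha\le\mu$. The coefficient of $\omega(w-x)$ is at least $\nu-(\delta+2\mu)/\gamma$, which is nonnegative by (3.3). Since $\frac1{4\gamma}+\frac8\gamma\le\frac1{\gamma^2}$, the lemma follows. ∎

**Theorem 2:** Let Assumption 1 and (3.2) hold. Let $\theta=1/4$ in Case 1 and $\theta=1$ in Case 2. Algorithm 2 makes evaluations only at points of $R$ with at most

$$(1+\varepsilon)\,\theta\kappa k$$

nonzero components. It makes $O(\varepsilon^{-5/2}\sqrt\kappa\,\ln n)$ evaluations per cycle, with an absolute implied constant. For $r\ge1$,

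$$\mathbb E\,F(w^{(r)})-F(z)\le2^{-r}\mu\|z\|^2 .$$

**Proof:** A cycle makes $J(N+1)$ evaluations. By Lemma 3 and (3.3), they take place at feasible points whose number of nonzero components is at most

$$(1+\gamma)s+3\gamma\kappa k\le(1+25\gamma)\theta\kappa k\le(1+\varepsilon)\theta\kappa k .$$

Consider one cycle with $c_0$ given. All random variables below take finitely many values. Let

$$V_j=\Phi_j(z)-\Phi_j(c_j)+\rho W(c_j)\ge0 .$$

The function $\Phi_j$ is the sum of $\Phi_0$ and a convex function, and $c_j$ minimizes it over $X$. Hence (2.3) gives

$$\Phi_{j+1}(c_{j+1})\ge\Phi_j(c_j)+2\bar\nu\omega(c_{j+1}-c_j)+\zeta_j'c_{j+1}+\rho W(c_{j+1}).$$

Because $W(z)=0$,

$$\Phi_{j+1}(z)=\Phi_j(z)+\zeta_j'z+\rho\|c_j-z\|^2 .$$

Subtract, and apply Lemma 4 with $\tilde c=c_{j+1}$ and then Lemma 5. Using $(1-4\gamma)\alpha-\rho=\gamma\alpha$ and (3.3), we find

$$V_{j+1}\le V_j-\sigma\big(F_j-F(z)\big)-\gamma\alpha\|c_j-z\|^2+Y-\rho W(c_j),\tag{4.10}$$

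where

$$Y=\Big[(1+2\gamma)\alpha\theta\kappa+\frac{15\mu}{\gamma^2}\Big]\|\xi\|^2+\frac{56\mu}{\gamma^2}\,\frac{D^2}k .$$

Condition on everything that precedes the $j$th sampling step. By (3.2),

$$(15+56C_0)\frac{\mu}{\gamma^2}\le\frac{\gamma\mu\kappa}4\le\gamma\alpha\theta\kappa .$$

So for an unrestricted $s$-sample, Lemma 2 bounds the mean of $Y$ by $(1+3\gamma)\alpha\theta\kappa\,(k/s)W(c_j)$. By Lemma 2 and (3.3), a sample is accepted with probability at least $1-\gamma$. Since $Y\ge0$, the accepted sample satisfies

$$\mathbb EY\le\frac{1+3\gamma}{(1-\gamma)(1+11\gamma)}\,\alpha W(c_j)\le\rho W(c_j).$$

The last inequality holds because $(1-6\gamma)(1+11\gamma)\ge1+3\gamma$ for $\gamma\le1/33$.

Now take expectations in (4.10) and sum over $j$. As $W(c_0)=0$, (2.3) and (3.3) give

$$\sum_{j=0}^{J-1}\mathbb E\Big[\sigma\big(F_j-F(z)\big)+\gamma\alpha\|c_j-z\|^2\Big]\le V_0\le\frac{238\mu\ln n}{\gamma^2}\|c_0-z\|^2\le\frac{J\gamma\alpha}8\|c_0-z\|^2 .$$

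Let $c^+$ be the starting point of the next cycle. By (2.2) and convexity, $\|c^+-z\|^2\le\frac4J\sum_j\|c_j-z\|^2$. Therefore

$$\mathbb E\min_jF_j-F(z)\le\frac{\gamma\alpha}{8\sigma}\Big(\|c_0-z\|^2-2\,\mathbb E\|c^+-z\|^2\Big).$$

Take total expectations, multiply the inequality for the $i$th cycle by $2^{i-1}$, and add as in Theorem 1. Since $\gamma\alpha/\sigma\le\mu$, this yields $(2^r-1)(\mathbb EF(w^{(r)})-F(z))\le\mu\|z\|^2/8$. ∎

## 5. Sharpness of the constants

**Theorem 3:** Let $0<\varepsilon<1$, $\kappa\ge4/\varepsilon$ and $R=\{x\ge0\mid\sum_i(x)_i=k\}$. Let $\theta=1/4$ in Case 1 and $\theta=1$ in Case 2. Consider any method, possibly randomized, that makes at most $M$ evaluations at points of $R$ with at most $(1-\varepsilon)\theta\kappa k$ nonzero components and returns such a point $\hat x$. If

$$M+1\le\frac\varepsilon4\Big(\frac{\varepsilon n}{12\kappa k}\Big)^{\lfloor\varepsilon k/4\rfloor+1},$$

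then there are a function $F$ satisfying Assumption 1 and a $k$-sparse $z\in R$, optimal in Case 1, such that

$$\mathbb EF(\hat x)-F(z)\ge\frac\varepsilon8\,\mu\|z\|^2 .$$

**Proof:** Put $s=(1-\varepsilon)\theta\kappa k$, $l=\lfloor\varepsilon k/4\rfloor$ and $\Lambda=\eta-\mu$. Let $S$ be a set of $k$ indices and $z$ its indicator vector. Define

$$N_S(y)=\max\Big\{\sum_{i\in T}|(y)_i|\ \Big|\ |T\cap S|\le l\Big\}.$$

In Case 1 let

$$\tau=\frac k{2s},\qquad\varphi_S(y)=\max\Big\{\Lambda\tau N_S(y),\ \frac{\Lambda\tau k}2-\mu z'y\Big\}.$$

In Case 2 let $\tau=k/s$ and $\varphi_S=\Lambda\tau N_S$. Set

$$F_S(x)=\frac\mu2\|x\|^2+\min_y\Big\{\varphi_S(y)+\frac\Lambda2\|x-y\|^2\Big\}.$$

The second term is the Moreau envelope of a convex function. It is convex and has the $\Lambda$-Lipschitz gradient $\Lambda(x-y^*)$, where $y^*$ is the minimizer. Thus Assumption 1 holds.

Call $x\in R$ *blind* if its support $T$ satisfies $|T|\le s$ and $|T\cap S|\le l$. For a blind point, let $(y^*)_i=\max\{(x)_i-\tau,0\}$. This vector minimizes

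$$\Lambda\tau\sum_{i\in T}|(y)_i|+\frac\Lambda2\|x-y\|^2 .$$

The first term is a minorant of $\varphi_S$ and equals $\varphi_S$ at $y^*$. In Case 1 the equality holds because $\|y^*\|_1\ge k-s\tau=k/2$ and $z'y^*\ge0$. Hence $y^*$ is the minimizer in the definition of $F_S(x)$. At blind points, therefore, $F_S$ and $\nabla F_S$ are given by formulas that do not involve $S$.

Choose $S$ uniformly at random. For a fixed $T$ with $|T|\le s$, the probability that $|T\cap S|>l$ is at most

$$\binom k{l+1}\Big(\frac sn\Big)^{l+1}\le\Big(\frac{12\kappa k}{\varepsilon n}\Big)^{l+1}.$$

Fix the random choices of the method and run it with the formulas for blind points. This produces at most $M+1$ points, including the output, which do not depend on $S$. With probability at least $1-\varepsilon/4$ all of them are blind. In that event the run coincides with the run on $F_S$, and $\hat x$ is blind.

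*Case 1.* For $x=z$, the vector $y=(\eta/\Lambda)z$ minimizes $\Lambda\tau k/2-\mu z'y+\frac\Lambda2\|z-y\|^2$. The affine term attains the maximum in $\varphi_S$ at this $y$ if

$$\frac{\Lambda\tau k}2-\frac{\mu k\eta}\Lambda\ge\eta\tau l .$$

Since $\eta\tau=2\mu/(1-\varepsilon)$, this is equivalent to $(1-\frac1\kappa)(1-\frac1\kappa-\frac{2l}k)\ge1-\varepsilon$. That inequality holds because $1/\kappa$ and $l/k$ are at most $\varepsilon/4$. Hence $\nabla F_S(z)=\mu z+\Lambda(z-y)=0$, and $z$ is optimal.

A blind point $x$ has $\|x-z\|^2\ge k-l\ge3k/4$. The mean error is thus at least $(1-\varepsilon/4)\cdot3\mu k/8\ge\varepsilon\mu k/8$.

*Case 2.* Here $F_S\ge0$, and taking $y=z$ shows that $F_S(z)\le\mu k/2+\eta\tau l$. At a blind point, each $i\in T$ contributes at least $\eta(\tau(x)_i-\tau^2/2)$ to $F_S(x)$. Hence $F_S(x)\ge\eta\tau k/2$. Since $\eta\tau=\mu/(1-\varepsilon)$, the mean error is at least

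$$\frac{\mu k}2\Big(\frac{1-\varepsilon/4-\varepsilon/2}{1-\varepsilon}-1\Big)\ge\frac{\varepsilon\mu k}8 .$$

In either case some $S$ gives at least the mean error, and $\|z\|^2=k$. ∎

For fixed $\varepsilon$, $k$ and $\kappa$ satisfying (3.2), Theorem 2 gets below this error with $O(\log n)$ evaluations when $1-\varepsilon$ is replaced by $1+\varepsilon$. We do not know whether the factor $\log n$ in Theorem 2 can be removed.

## REFERENCES

[1] A. Argyriou, R. Foygel and N. Srebro, "Sparse prediction with the k-support norm", Advances in Neural Information Processing Systems 25 (2012).

[2] K. Axiotis and M. Sviridenko, "Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime", arXiv:2204.08274, 2022.

[3] K. Ball, E. A. Carlen and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms", Inventiones Mathematicae 115 (1994), 463–482.

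[4] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices", IEEE Trans. Inform. Theory 60 (2014), 122–132.

[5] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small", J. ACM 42 (1995), 488–499.

[6] O. Devolder, F. Glineur and Yu. Nesterov, "First-order methods of smooth convex optimization with inexact oracle", Mathematical Programming 146 (2014), 37–75.

[7] R. M. Dudley, "Central limit theorems for empirical measures", Annals of Probability 6 (1978), 899–929.

[8] D. Garber, "First-order sparse convex optimization: better rates with sparse updates", arXiv:2506.19075, 2025.

[9] P. Jain, A. Tewari and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation", Advances in Neural Information Processing Systems 27 (2014).

[10] R. Khanna and A. Kyrillidis, "IHT dies hard: provable accelerated iterative hard thresholding", arXiv:1712.09379, 2017.

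[11] G. Lan and Y. Zhou, "Conditional gradient sliding for convex optimization", SIAM J. Optimization 26 (2016), 1379–1409.

[12] H. Lin, V. Mirrokni and D. P. Woodruff, "The condition-number barrier in sparse least squares", arXiv:2608.02588, 2026.

[13] H. Liu and R. F. Barber, "Between hard and soft thresholding: optimal iterative thresholding algorithms", arXiv:1804.08841, 2018.

[14] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms", Quart. J. Math. 11 (1960), 50–59.

[15] A. S. Nemirovski and D. B. Yudin, "Problem Complexity and Method Efficiency in Optimization", Wiley, 1983.

[16] Yu. Nesterov, "Introductory Lectures on Convex Optimization", Kluwer, 2004.

[17] Yu. Nesterov, "Primal-dual subgradient methods for convex problems", Mathematical Programming 120 (2009), 221–259.

[18] M. Pilanci, M. J. Wainwright and L. El Ghaoui, "Sparse learning via Boolean relaxations", Mathematical Programming 151 (2015), 63–87.

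[19] K. Ritter, "A variable metric method for linearly constrained minimization problems", TSR #1798, Mathematics Research Center, University of Wisconsin, 1977.

[20] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator", Set-Valued Analysis 7 (1999), 323–345.

[21] A. W. van der Vaart and J. A. Wellner, "Weak Convergence and Empirical Processes", Springer, 1996.
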